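# Belief Propagation from a Random Start: Cavity Accuracy at Every Degree and for Any Number of Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze belief propagation (BP), with its standard nonlinear updates, on the sparse symmetric block model with $q\ge2$ communities. Decelle, Krzakala, Moore and Zdeborová predicted that randomly initialized BP succeeds everywhere above the Kesten–Stigum threshold, with an accuracy given by a recursion on a tree. We prove this prediction for independent Gaussian initial fields of variance $1/n$, allowing a constant number of restarts. The result covers every $q$, every average degree and every signal strength above the threshold. One run of $O(\log n)$ rounds detects the communities with probability arbitrarily close to one. With probability bounded away from zero, one run comes within $\epsilon$ of the predicted accuracy, and a successful run can be recognized from the data. For two communities this accuracy is information-theoretically optimal.

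## 1 Introduction

Much of the theory of community detection began as a prediction about BP [DKMZ11]. The predicted threshold has since been attained, but by other algorithms, which either linearize BP or start it from the output of another estimator. Mossel, Neeman and Sly [MNS16, §1.2] record the conjecture that randomly initialized BP is itself optimal, and note that they know no way to analyze it.

There are two obstacles. BP needs so many rounds to leave its uninformative fixed point that the graph no longer looks like a tree. Moreover, the messages that emerge need not be likelihood ratios, which the sharp convergence theorems on trees require.

The size of the initial noise resolves the second obstacle. Random fields of variance $s$ have an accidental correlation of order $\sqrt{s/n}$ with the labels. We show that correlation and variance grow by the same factor in each round. For weak log-likelihood ratios the two quantities are equal. At $s=1/n$ they nearly agree with constant probability, and BP then behaves as if it had received true side information.

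### 1.1 Our Contributions

- **Detection down to the threshold:** One run of BP detects the communities above the Kesten–Stigum threshold, for every $q$.
- **Predicted accuracy at every degree:** A constant number of runs attains the cavity accuracy up to any $\epsilon>0$, in total time $O(n\log n)$. For $q=2$ this is optimal among all estimators.
- **Density evolution beyond the tree-like range:** We determine the empirical law of the BP fields after a number of rounds that exceeds the typical distance in the graph.
- **Very little side information:** Gaussian hints whose total signal-to-noise ratio diverges arbitrarily slowly make restarts unnecessary.

Section 5 states which forms of the conjecture we do not settle.

### 1.2 Related Work

**Linearized methods.** The threshold was reached by counting self-avoiding or non-backtracking walks [Mas14, MNS18, HS17], by the non-backtracking spectrum [BLM18], and by linearized acyclic BP [AS18]. We use a norm bound from [BLM18]. Our reference process is the self-avoiding-walk polynomial of this literature.

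**BP from an informative start.** Mossel, Neeman and Sly [MNS16] refine a preliminary estimate by local BP and prove optimality at high signal strength. Yu and Polyanskiy [YP24] remove that restriction for $q=2$. Chin and Sly [CS20] and Gu and Polyanskiy [GP23] treat larger $q$ under further conditions. Hopkins et al. [HHMRS26, §4] prove optimality for a BP procedure initialized from the second non-backtracking eigenvector. Each of these methods obtains its starting point from a separate algorithm.

**Random starts in other problems.** The amplification of a random perturbation along an unstable direction is familiar from saddle-point analysis [JGNKJ17]. The closest message-passing result is that of Li, Fan and Wei [LFW23], who analyze approximate message passing from a random start in dense $\mathbb Z_2$ synchronization. Their argument uses the Gaussian structure of the data matrix. We use vertex deletion, in the manner of the cavity method.

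## 2 Mathematical Framework

### 2.1 Notation

Let $V=\{x\in\mathbb R^q:\sum_ax_a=0\}$, with inner product $x\cdot y=q^{-1}\sum_ax_ay_a$. Label $a$ is represented by $e_a=q\mathbf 1_a-\mathbf 1$, so that $x\cdot e_a=x_a$. The operator $x\otimes y$ maps $w$ to $(y\cdot w)x$. For a uniform label $\sigma$ we have $\mathbb Ee_\sigma=0$ and $\mathbb Ee_\sigma\otimes e_\sigma=I$.

We write $|\cdot|$ for the norm on $V$ and the operator norm, and $\|\cdot\|_p$ for $L^p$ norms. "With high probability" (whp) means with probability $1-o(1)$ as $n\to\infty$. Constants $C$ may depend on the model parameters.

### 2.2 Model Assumptions

**Assumption 2.1 (Block model).** Fix $q\ge2$, $d>1$ and $\theta\in(-\frac1{q-1},1)$. The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform. Given the labels, the edges of $G$ are independent, with
$$\mathbb P(A_{ij}=1\mid\sigma)=\tfrac dn\,(1+\theta\,e_{\sigma_i}\cdot e_{\sigma_j}).$$

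**Assumption 2.2 (Above the threshold).** $\mu:=d\theta^2>1$. We put $\lambda=\sqrt\mu$.

A field $x\in V$ represents the belief $\psi_a(x)\propto\exp(x_a)$. Let $b(x)=q\psi(x)-\mathbf 1$, and let $f(x)$ be the projection onto $V$ of $(\log(1+\theta b_a(x)))_a$. Both maps are bounded, have bounded first and second derivatives, vanish at $0$, and commute with permutations of the labels. Also $b'(0)=I$ and $f'(0)=\theta I$.

Put $\operatorname{osc}x=\max_ax_a-\min_ax_a$. Birkhoff's contraction theorem for positive matrices [Bir57] gives $\tau<1$ such that
$$\operatorname{osc}(f(x)-f(y))\le\tau\operatorname{osc}(x-y).\tag{2.1}$$

### 2.3 Optimality Condition

The *accuracy* of a labeling is its fraction of correct labels, maximized over permutations of $[q]$. In the *broadcast tree*, each vertex has $\mathrm{Poisson}(d)$ children. A child of a vertex labeled $a$ has label $a'$ with probability $(1+\theta e_a\cdot e_{a'})/q$.

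**Definition 2.3 (Cavity accuracy).** Keep each label at depth $k$ with probability $\delta$, and otherwise replace it by a uniform label. Let $\mathrm{acc}(\delta,k)$ be the best probability of guessing the root from the tree and these noisy labels. Set
$$\mathrm{acc}_*=\inf_{0<\delta\le1}\ \liminf_{k\to\infty}\mathrm{acc}(\delta,k).$$

This is the accuracy that the tree recursion reaches from arbitrarily weak information. For $q=2$ it is the robust reconstruction accuracy of [MNS16]. In that case the limit does not depend on $\delta$ [YP24, Theorem 1]. Hence, for every estimator on the graph and every $\epsilon>0$, the accuracy is at most $\mathrm{acc}_*+\epsilon$ whp [MNS16, Theorem 2.8].

**Definition 2.4 (Density evolution).** Let $Q$ be the law of a pair $(\sigma,Y)\in[q]\times V$ with $\sigma$ uniform. Draw a uniform label $\sigma'$ and a Poisson process $\{(\sigma_k,Y_k)\}$ of intensity $d(1+\theta e_{\sigma'}\cdot e_\sigma)Q$. Then $TQ$ is the law of
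$$\Big(\sigma',\ \sum_kf(Y_k)-d\theta\,\mathbb Eb(Y)\Big).$$
The map $T_0$ is defined in the same way with $(f,b)$ replaced by $(\theta\,\mathrm{id},\mathrm{id})$.

The *correlation* of $Q$ is $\mathcal C(Q)=\mathcal C(Y)=\mathbb EY\otimes e_\sigma$. Let $\mathcal W$ be the 2-Wasserstein distance over label-preserving couplings. Coupling the children shows that $T$ is $C$-Lipschitz in $\mathcal W$. The *empirical law* of $(y_i)_{i\le n}$ picks a uniform label $a$ and then the value at a uniform vertex with that label.

A law is *calibrated* if it is permutation invariant and $\mathbb E[e_\sigma\mid Y]=b(Y)$. For such a law $\mathbb Eb(Y)=0$, the map $T$ is Bayes' rule on the tree, and $TQ$ is again calibrated.

## 3 The Randomly Initialized BP Algorithm

These are the updates of [DKMZ11] in logarithmic coordinates, performed in parallel. The term $m^t$ is the usual contribution of the non-edges.

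**Algorithm 1 (BP from a random start).** *Input:* the graph, the model parameters, a number of rounds, and $\beta\ge1$.

1. Draw independent standard Gaussians $\xi_i\in V$ and put $h_i=\xi_i/\sqrt n$.
2. Set $x^0_{i\to j}=h_i$ and $m^0=0$.
3. In each round compute
$$x^{t+1}_i=\sum_{k\in\partial i}f(x^t_{k\to i})-d\theta m^t,\qquad x^{t+1}_{i\to j}=x^{t+1}_i-f(x^t_{j\to i}),\qquad m^{t+1}=\frac1n\sum_ib(x_i^{t+1}).$$
4. Give vertex $i$ label $a$ with probability proportional to $\exp(\beta x_{i,a})$, using the final fields.

### 3.1 Main Theoretical Result

**Theorem 3.1 (Detection and cavity accuracy).** Let Assumptions 2.1 and 2.2 hold, and put $t^*=\lfloor\log n/\log\mu\rfloor$.

(i) For every $\delta>0$ there are $k$ and $c>0$ such that Algorithm 1, with $t^*-k$ rounds and $\beta=1$, has accuracy at least $1/q+c$ with probability at least $1-\delta-o(1)$.

(ii) For every $\epsilon>0$ there are $k,\beta$ and $c>0$ such that the following holds whp over $(G,\sigma)$. Algorithm 1, with $t^*+k$ rounds, has accuracy at least $\mathrm{acc}_*-\epsilon$ with conditional probability at least $c$.

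*Proof.* We apply Lemmas 3.2 and 3.3 below with $s=1/n$ and $\iota=0$.

1. **Correlation of the beliefs.** Calibration gives
$$\mathbb E(b(Y_t^\circ)-Y_t^\circ)\otimes e_\sigma=\mathbb E(b(Y^\circ_t)-Y^\circ_t)\otimes b(Y_t^\circ)=O(a_t^3).$$
Together with Lemma 3.3(b), this yields
$$R:=\mathbb Eb(Y_t)\otimes e_\sigma=a_t^2Z+O\big((1+|Z|)a_t^3\big)+o(1).$$
Choose $K$ so that $1/K\le|Z|\le K$ with probability at least $1-\delta-o(1)$. For $t=t^*-k$ and $k$ large, this event implies $|R|\ge a_t^2/(2K)$.

2. **Detection.** With $\beta=1$, the fraction of correct labels under a permutation $\varpi$ is $(1+\operatorname{tr}\varpi R)/q+o(1)$. The permutations span the operators on $V$ and average to zero. Hence $\max_\varpi\operatorname{tr}\varpi R\ge|R|/C$, which proves (i).

3. **Accuracy of the calibrated solution.** Let $t_3$ be the last time with $3a_{t_3}\le a_*$. Then $t^*-t_3$ is bounded. By Lemma 3.2 and the Paley–Zygmund inequality, $|Y^\circ_{t_3}|\ge1/C$ with probability at least $1/C$. The most likely label given $Y_{t_3}^\circ$, with ties broken at random, is therefore a noisy label as in Definition 2.3, with parameter at least a constant $\delta_0>0$. By data processing, the Bayes accuracy of $Y^\circ_{t^*+k}$ is at least $\mathrm{acc}(\delta_0,t^*+k-t_3)$. For large $k$ this exceeds $\mathrm{acc}_*-\epsilon/4$.

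4. **Rounding.** Step 4 of the algorithm loses at most $q\max_{0\le r\le1}(1-r)r^\beta\le q/\beta$ against the Bayes rule. Take $\beta=4q/\epsilon$. The probability of assigning the correct label is a $C\beta$-Lipschitz function of the field.

5. **Success probability.** Suppose that $|Z-I|\le\eta\le1$. Apply Lemma 3.3(b) at $t_3$, then the Lipschitz bound for $T$, then Lemma 3.3(a). The final empirical law is within $C^k\eta+o(1)$ of that of $Y^\circ_{t^*+k}$. For a small constant $\eta$, the accuracy is thus at least $\mathrm{acc}_*-\epsilon$. Given $(G,\sigma)$, the event $|Z-I|\le\eta$ has probability at least $\eta^{(q-1)^2}/C$. All exceptional events have probability $o(1)$, so whp they also have conditional probability $o(1)$. ∎

The two lemmas allow the more general start
$$h_i=\iota s\,e_{\sigma_i}+\sqrt s\,\xi_i,\qquad\iota\in\{0,1\},\quad n^{-1}\le s\le n^{-1/2}.\tag{3.1}$$
Write $a_t=\sqrt s\,\lambda^t$ and $t^*=\lfloor\log(1/s)/\log\mu\rfloor$.

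**Lemma 3.2 (A calibrated solution).** Let $t_1$ be a time with $a_{t_1}\to0$. Let $v$ be $s\theta^{2t_1}$ times the size of generation $t_1$ of the tree. Let $Y_t^\circ$, $t\ge t_1$, be the density evolution of the calibrated field $Y^\circ_{t_1}=ve_\sigma+\sqrt v\,\xi$, with $\xi$ an independent standard Gaussian. There is a constant $a_*\in(0,1)$ such that, while $a_t\le a_*$,
$$\|Y_t^\circ\|_p\le C_pa_t\ \text{ for all }p,\qquad\|Y_t^\circ\|_2=\sqrt{q-1}\,a_t(1+O(a_t)),\qquad\mathcal C(Y^\circ_t)=a_t^2I+O(a_t^3).$$

**Lemma 3.3 (BP follows density evolution).** Start BP from (3.1) and fix $k$. There is a random operator $Z$ on $V$ that is Gaussian given $(G,\sigma)$. Whp its conditional mean is $\iota I+o(1)$, and its conditional covariance lies between $(Cns)^{-1}$ and $C(ns)^{-1}$ times the identity.

For a suitable $t_1$ and a small enough $a_*$, whp there is a solution $Y_t$ of density evolution, depending on the instance and coupled with $Y_t^\circ$, such that for $|t-t^*|\le k$:

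(a) the empirical law of $(x_i^t)$ is within $o(1)$ of the law of $Y_t$ in $\mathcal W$;

(b) if $(1+|Z|)a_t\le a_*$, then
$$\|Y_t-Y_t^\circ\|_4\le C|Z-I|a_t^2+o(1),\qquad\mathcal C(Y_t)=a_t^2Z+O\big((1+|Z|)a_t^3\big)+o(1).$$

The constants do not depend on $k$. Both lemmas are proved in Appendix A.

## 4 Algorithm Variants

### 4.1 Restarts with Validation

**Corollary 4.1.** For all $\epsilon,\delta>0$, selecting among $O_\epsilon(\log(2/\delta))$ runs of Algorithm 1 gives accuracy at least $\mathrm{acc}_*-\epsilon$ with probability at least $1-\delta-o(1)$. The time is $O(n\log n)$. For $q=2$ the accuracy is within $\epsilon$ of optimal throughout $d\theta^2>1$.

*Proof.* Hold out $\lfloor n^{1/4}\rfloor$ vertices. The remaining graph is within $o(1)$ in total variation of the model on that many vertices, because its edge probabilities differ by a factor $1+O(n^{-3/4})$. By Theorem 3.1(ii), with the stated probability some run on it has accuracy at least $\mathrm{acc}_*-\epsilon/2$.

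For a given run, let $\Pi_{aa'}$ be the fraction of vertices with true label $a$ and output $a'$. Count the neighbors of a held-out vertex of label $a$ by output label. Asymptotically the counts are independent Poisson variables with means
$$d\Big[(1-\theta)\sum_{a''}\Pi_{a''a'}+q\theta\,\Pi_{aa'}\Big].$$
This linear map of $\Pi$ is invertible and commutes with row permutations. A mixture of product Poisson laws determines its mixing measure through its generating function. So the law of the counts determines $\Pi$ up to row permutation, and hence determines the accuracy. By compactness, minimum-distance fitting over a fixed fine grid estimates each run's accuracy within $\epsilon/5$ whp. Select the best estimate. ∎

### 4.2 Vanishing Side Information

**Corollary 4.2.** Start BP from the Gaussian hints (3.1) with $\iota=1$ and $ns\to\infty$. With $k,\beta$ as in Theorem 3.1(ii), one run of $t^*+k$ rounds has accuracy at least $\mathrm{acc}_*-\epsilon$ whp.

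*Proof.* Here $Z\to I$ in probability. Repeat steps 3–5 of the proof of Theorem 3.1. ∎

## 5 Limitations

**Remark 5.1 (The initial law).** We treat starts of size $n^{-1/2}$. The version of the conjecture with uniformly distributed initial messages is not covered.

**Remark 5.2 (Restarts and stopping).** We do not show that one run without hints attains the cavity accuracy whp. That would require convergence of density evolution from uncalibrated laws. The guarantees hold at a prescribed round, and we do not prove convergence as $t\to\infty$ on a fixed graph.

**Remark 5.3 (More than two communities).** For $q\ge3$ we prove the cavity accuracy as a lower bound. We do not claim that it is always information-theoretically optimal.

## Appendix A: Detailed Proofs

### A.1 Estimates on the Tree and Proof of Lemma 3.2

Couple two fields $Y,\tilde Y$ with the same label, and apply $T$ using the same children. Fix an integer $p\ge4$ with $d^{1/p}<\sqrt\lambda$. Put
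$$\Delta=Y-\tilde Y,\quad D=\mathcal C(\Delta),\quad\alpha=\|\Delta\|_2,\quad\pi=\|\operatorname{osc}\Delta\|_p,\quad N=\|Y\|_p+\|\tilde Y\|_p.$$
Primes denote values after one step.

**Lemma A.1.** We have
$$|D'-\mu D|\le CN\alpha,\qquad|\alpha'-\lambda\alpha|\le C|D|+CN\pi,\qquad\pi'\le\sqrt\lambda\,\pi+C_p\alpha.\tag{A.1}$$
For $T_0$ the same bounds hold with $N$ replaced by $0$.

*Proof.* Write $\Delta f=f(Y)-f(\tilde Y)$, and similarly $\Delta b$. Both $|\Delta f-\theta\Delta|$ and $|\Delta b-\Delta|$ are at most $C(|Y|+|\tilde Y|)|\Delta|$. The Poisson mean formula gives
$$\mathbb E[\Delta'\mid\sigma']=d\,\mathbb E(\Delta f-\theta\Delta b)+d\theta\,\mathbb E[\Delta f\otimes e_\sigma]\,e_{\sigma'}.$$
The conditional variance, averaged over $\sigma'$, is $d\,\mathbb E|\Delta f|^2$. Hölder's inequality gives the first two bounds.

By (2.1), $\operatorname{osc}\Delta'\le\sum_k\operatorname{osc}\Delta_k+C\alpha$. In the $p$-th moment of the sum, the diagonal terms contribute $d\pi^p$. The other terms contribute at most $C_p\|\Delta\|_{p-1}^p$. For every $\eta>0$, interpolation gives $\|\Delta\|_{p-1}\le\eta\pi+C_{p,\eta}\alpha$. This proves the third bound. ∎

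For a small constant $\eta$, let $\Gamma_0=\max(\alpha,\eta\pi)$ and $\Gamma=\max(|D|,\eta\Gamma_0)$. Both are comparable to $\|\Delta\|_p$. Since $\sqrt\lambda<\lambda<\mu$, (A.1) implies
$$\Gamma_0'\le\lambda(1+CN)\Gamma_0+C|D|,\qquad\Gamma'\le\mu(1+CN)\Gamma.\tag{A.2}$$

*Proof of Lemma 3.2.* The variable $v$ is independent of $\sigma$, with $\mathbb Ev=a_{t_1}^2$ and $\|v\|_p\le C_pa_{t_1}^2$. The Gaussian likelihood formula shows that $Y^\circ_{t_1}$ is calibrated.

Take $Y=Y_t^\circ$ and $\tilde Y=0$. Calibration and permutation invariance give
$$D=\mathbb EY\otimes b(Y)=\frac{\alpha^2}{q-1}I+O(\pi^3).$$
Thus $\Gamma_0'\le\lambda\Gamma_0+C\Gamma_0^2$ while $\Gamma_0$ is bounded. Because $a_t$ grows geometrically, induction gives $\Gamma_0\le Ca_t$ while $a_t\le a_*$. Then $|\alpha'-\lambda\alpha|\le Ca_t^2$, which gives the stated values of $\alpha$ and $D$. The third bound of (A.1) gives all higher moments. ∎

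### A.2 Conventions and the Linearized Iteration

A *state* is $z=(x,m)$, with $x$ indexed by directed edges. Put $\|z\|^2=n^{-1}\sum|x_{i\to j}|^2+|m|^2$, and let $\|z\|_\infty$ be its largest entry. Inner products of edge vectors are also normalized by $n$. Let $F$ be one round of BP and let $M=F'(0)$. Set
$$\ell=\lfloor\kappa\log n\rfloor,\qquad\Lambda=\mu^\ell,\qquad\Phi=F^\ell,\qquad\rho=\exp(-C_1\ell).$$

We choose first $C_1$ large, then an even integer $J$ large, and finally $\kappa$ small. Let $j_2$ be the largest $j$ with $a_{j\ell}\le\rho^2$. Put $j_1=j_2-J$ and $t_i=j_i\ell$. Then $j_1\ge1$, the number $j_2$ is bounded, and $t^*-t_2=O(C_1\ell)$.

We write $\mathrm{plog}$ for a fixed power of $\log n$. The constant in $e^{O(\ell)}$ depends only on $(q,d,\theta)$. So does the exponent $\gamma>0$, which may decrease from line to line. Since $\kappa$ is chosen last, $n^{-\gamma}$ is smaller than every fixed power of $a_{t_1}$ that we use.

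Define $(Bx)_{i\to j}=\sum_{k\in\partial i\setminus j}x_{k\to i}$ and $\check x_{i\to j}=x_{j\to i}$. Let
$$\chi_{i\to j}=e_{\sigma_i},\qquad u=(d\theta)^{-\ell}B^\ell\chi,\qquad\mathbf 1_t=d^{-t}B^t\mathbf 1,$$
$$P(z)=\frac1{d\theta n}\sum_{i\to j}x_{i\to j}\otimes u_{j\to i},\qquad\mathcal C(z)=\frac1{d\theta n}\sum_{i\to j}x_{i\to j}\otimes e_{\sigma_j}.$$
For an operator $X$ on $V$, we regard $Xu$ and $X\chi$ as states with $m=0$.

**Local facts.** We use the standard local description of the graph [BLM18, §9]. For a small $\kappa_0$ and $t\le\kappa_0\log n$:

- Whp all degrees are at most $\log n$, and every ball of radius $t$ has at most one cycle and at most $\mathrm{plog}\cdot d^t$ vertices.
- The labeled balls about two given vertices can be coupled with independent broadcast trees, with failure probability $n^{-\gamma}$.

The first fact bounds the row and column sums of $B^t$, and hence its norm, by $\mathrm{plog}\cdot d^t$. By the second fact and Chebyshev's inequality, the following averages are within $n^{-\gamma}$ of their tree expectations, once $\kappa_0$ is small enough. On the tree, $\mathbf 1_t$ and $u$ are $L^2$-bounded martingales. Thus whp
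$$\langle\mathbf 1,\mathbf 1_t\rangle=d+O(n^{-\gamma}),\qquad\|\mathbf 1_t-\mathbf 1_{t'}\|\le Cd^{-t/2}\quad(t\le t'\le\ell),$$
$$\|u\|\le C,\qquad P(\chi),\ P(u),\ \mathcal C(u)=I+O(n^{-\gamma}).\tag{A.3}$$

Likewise, $\omega_i=(d\theta)^{-1}\sum_{j\in\partial i}u_{j\to i}$ satisfies $I/2\preceq n^{-1}\sum_i\omega_i\otimes\omega_i\preceq CI$. The lower bound holds because on the tree $\omega_i$ has conditional mean $e_{\sigma_i}$. If $z_0$ is the initial state, then
$$Z:=P(z_0)/s=\iota P(\chi)+\frac1{n\sqrt s}\sum_i\xi_i\otimes\omega_i$$
has the law stated in Lemma 3.3.

**A crude Lipschitz bound.** Differences of two trajectories satisfy $|\Delta x^{t+1}|\le CB|\Delta x^t|+C|\Delta m^t|\mathbf 1$ entrywise, and $|\Delta m^{t+1}|\le C\langle\mathbf 1,|\Delta x^t|\rangle+C|\Delta m^t|$. Unroll the first inequality, insert it in the second, and use $\langle\mathbf 1,B^t\mathbf 1\rangle\le2d^{t+1}$. For $t\le\kappa_0\log n$ this shows that
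$$F^t\text{ and }M^t\text{ are }(\mathrm{plog}\cdot C^t)\text{-Lipschitz in }\|\cdot\|\text{ and in }\|\cdot\|_\infty.\tag{A.4}$$

**The spectral input.** Let $\chi_0=\mathbf 1$, and let $\chi_1,\dots,\chi_{q-1}$ be the orthonormal coordinates of $\chi$. Put $\nu_0=d$, $\nu_a=d\theta$ for $a\ge1$, and $u_a=\nu_a^{-\ell}B^\ell\chi_a$. In our orientation, [BLM18, Proposition 20] states the following. For every sufficiently small fixed $\kappa$, whp
$$\|B^\ell x\|\le\mathrm{plog}\cdot d^{\ell/2}\|x\|\quad\text{for all scalar }x\text{ orthogonal to }\check u_0,\dots,\check u_{q-1}.$$
Let $P_a(x)=\langle\check u_a,x\rangle/\nu_a$. As in (A.3), $P_a(\chi_{a'})=\delta_{aa'}+O(n^{-\gamma})$. Subtract from $x$ the combination of the $\chi_a$ that makes all $P_a$ vanish. This gives
$$\Big\|B^\ell x-\sum_a\nu_a^\ell P_a(x)u_a\Big\|\le\mathrm{plog}\cdot d^{\ell/2}\|x\|.\tag{A.5}$$

**Lemma A.2.** Whp $\|M^\ell z-\Lambda P(z)u\|\le\mathrm{plog}\cdot\lambda^\ell\|z\|$ for all $z$.

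*Proof.* We must show that the non-edge term cancels the term $a=0$ in (A.5). Let $\|z\|=1$ and $\nu=d\theta$. The linear iteration satisfies
$$x^t=\theta^tB^tx^0-\sum_{r<t}\nu^{t-r}m^r\mathbf 1_{t-1-r},\qquad m^{t+1}=\theta\langle\mathbf 1,x^t\rangle-\nu m^t.$$
Substituting the first identity in the second, and using (A.3) and (A.4), gives
$$\sum_{r\le t+1}\nu^{-r}m^r=d^{-1}\langle\check{\mathbf 1}_t,x^0\rangle+O(n^{-\gamma}).$$
Taking differences in $t$ yields $|m^t|\le C|\nu|^td^{-t/2}=C\lambda^t$. Taking $t=\ell-2$ yields $\sum_{r<\ell}\nu^{-r}m^r=P_0(x^0)+O(d^{-\ell/2})$.

Replacing $\mathbf 1_{\ell-1-r}$ by $u_0=\mathbf 1_\ell$ in $x^\ell$ costs $O(\lambda^\ell)$ for each $r$. Therefore $x^\ell=\theta^\ell B^\ell x^0-\nu^\ell P_0(x^0)u_0+O(\ell\lambda^\ell)$. Now apply (A.5). ∎

### A.3 The Nonlinear Iteration Near the Fixed Point

For $q\ge3$ the derivative of $f$ can exceed $|\theta|$ away from the origin. Part (b) below shows that a sparse set of large messages nevertheless grows more slowly than the signal.

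**Lemma A.3.** Whp the following hold for all states.

(a) If $\|z\|_\infty,\|z'\|_\infty\le r$, then $\|(\Phi-M^\ell)(z)-(\Phi-M^\ell)(z')\|\le e^{O(\ell)}r\|z-z'\|$.

(b) If $\|z^\circ\|_\infty\le\rho$ and $\|z-z^\circ\|\le\rho$, then
$$\|\Phi(z)-\Phi(z^\circ)-\Lambda P(z-z^\circ)u\|\le\Lambda^{2/3}\|z-z^\circ\|.$$

*Proof.* For (a), both trajectories have entries at most $e^{O(\ell)}r$ by (A.4). On that set $F-M$ is $e^{O(\ell)}r$-Lipschitz. Sum the errors over the $\ell$ rounds using (A.4).

For (b), let $w$ consist of the entries of $z-z^\circ$ that exceed $\sqrt\rho$. It is supported on at most $\rho n$ edges. The state $z'=z-w$ has entries at most $2\sqrt\rho$, so (a) and Lemma A.2 handle $\Phi(z')-\Phi(z^\circ)$. Since $\|u\|_\infty\le e^{O(\ell)}$, we have $|P(w)|\le e^{O(\ell)}\sqrt\rho\,\|w\|$. It remains to prove
$$\|\Phi(z'+w)-\Phi(z')\|\le\mathrm{plog}\cdot\Lambda^{11/20}\|w\|.\tag{A.6}$$

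1. **Sparse vectors.** For $t\le\ell$, the vector $B^t|w|$ is supported on $e^{O(\ell)}\rho n$ edges. Apply (A.5) with block length $\lfloor\ell/K\rfloor$, for a large constant $K$. On such sparse vectors the finite-rank term is negligible. Iterating, and bounding the leftover steps crudely, gives
$$\|B^t|w|\|\le\Lambda^{1/20}d^{t/2}\|w\|\qquad(t\le\ell).$$

2. **Freezing the non-edge term.** Let $x'^t$ be the trajectory of $z'$. Let $x^t$ start from $z'+w$ but use the values $m^t$ of the trajectory of $z'$. The two differ only on $e^{O(\ell)}\rho n$ edges. By Cauchy–Schwarz, the error in each update of $m$ is at most $e^{O(\ell)}\sqrt\rho\,\|w\|$. By (A.4), it suffices to bound $\|x^\ell-x'^\ell\|$.

3. **Truncation.** Put $\zeta=1/\log n$. Let $\hat f(x)=\theta x+(f-\theta\,\mathrm{id})(\bar x)$, where $\bar x$ is the projection of $x$ onto the ball of radius $\zeta$. This map is $|\theta|(1+C\zeta)$-Lipschitz. Define $\hat x^t$ like $x^t$, using $\hat f$. All entries of $x'^t$ are below $\zeta/2$, so $|\hat x^t-x'^t|\le C|\theta|^tB^t|w|$. Hence
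$$\|\hat x^t-x'^t\|\le C\Lambda^{1/20}\lambda^t\|w\|.$$
Call the message $(i\to j,t)$ *hot* if $|\hat x^t_{i\to j}|>\zeta$. Let $H_t$ be the set of vertices that send a hot message by time $t$. Then $|H_t|\le\mathrm{plog}\cdot n\Lambda^{1/10}\mu^t\|w\|^2$.

4. **Where hot messages can meet.** Let $K_t$ consist of $H_t$ and all vertices on non-backtracking walks of length at most $2\ell$ with both ends in $H_t$. We claim that $|K_t|\le5\ell|H_t|$.

   Add these walks one at a time. A walk that contributes new vertices adds at most $2\ell$ of them, and adds more edges than vertices. After $2|H_t|$ such additions we would have a set of $h\le5\ell|H_t|\le\rho n$ vertices spanning at least $h(1+1/(5\ell))$ edges. For each $h$, the expected number of such sets is at most
$$C^h(h/n)^{\max(1,\,h/(5\ell))}\le(h/n)^{1/2}2^{-h},$$
provided $C_1$ is large. Summing over $h$ shows that whp no such set exists.

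5. **Messages away from $K_t$.** Call a message *marked* if it is hot or if its values in $x$ and $\hat x$ differ. A marked message that is not hot has a marked input. So every marked message ends a non-backtracking walk that begins with a hot message. If its sender at time $t$ is outside $K_t$, it has exactly one marked input, since two would put the sender in $K_t$.

   Trace a marked message at time $\ell$ backwards until its sender at some time $t$ lies in $K_t$. Suppose $t<\ell$, and let $\Delta_r$ be the value of $x^r-\hat x^r$ on this path. At time $t+1$ the message and its other inputs are not hot. As degrees are at most $\log n$ and $f$ is bounded, $|\Delta_{t+1}|\le C$. For $r>t$ we have $\Delta_{r+1}=f(\hat x^r+\Delta_r)-f(\hat x^r)$ with $|\hat x^r|\le\zeta$. By (2.1), $\sum_{r>t}|\Delta_r|\le C$. Also
$$|\Delta_{r+1}|\le|\theta|(1+C\zeta+C|\Delta_r|)|\Delta_r|.$$
It follows that $|\Delta_\ell|\le C|\theta|^{\ell-t}$.

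6. **Summation.** At most $\mathrm{plog}\cdot|K_t|d^{\ell-t}$ messages trace back to time $t$. For senders in $K_\ell$ we use $|x^\ell-x'^\ell|\le C\log n$ directly. Therefore
$$\|x^\ell-x'^\ell\|^2\le2\|\hat x^\ell-x'^\ell\|^2+\frac{\mathrm{plog}}n\sum_{t\le\ell}|K_t|\mu^{\ell-t}\le\mathrm{plog}\cdot\Lambda^{11/10}\|w\|^2.$$
This is (A.6). ∎

### A.4 The Correlation of the Iterates

Write $z_j=\Phi^j(z_0)$. Let $\operatorname{clip}$ project every entry of a state onto the ball of radius $\rho$.

**Lemma A.4.** Whp $\mathcal C(z_j)=a_{j\ell}^2(Z+o(1))$ for $1\le j\le j_2$.

*Proof.* Condition on $(G,\sigma)$. Let $g_0$ be the noise part of $z_0$, and define
$$g_{j+1}=\Phi(\operatorname{clip}g_j)-\Lambda P(\operatorname{clip}g_j)u.$$
By Lemmas A.2 and A.3(a), $g_j$ is a Lipschitz function of $\xi\in V^n$, with constant $\mathrm{plog}\cdot a_{j\ell}/\sqrt n$.

The map $z\mapsto P(z)u$ acts on edge indices only. So $g_j$ commutes with a simultaneous permutation of the coordinates of all the $\xi_i$. No nonzero vector of $V$ is fixed by every permutation, and hence $\mathbb Eg_j=0$. Gaussian concentration now gives, whp,
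$$\|g_j\|_\infty\le\mathrm{plog}\cdot a_{j\ell}\le\rho,\qquad|P(g_j)|+|\mathcal C(g_j)|\le\mathrm{plog}\cdot a_{j\ell}/\sqrt n.$$
Thus clipping is inactive. For $j\ge1$ the second bound is $o(a_{j\ell}^2)$, since $s\ge1/n$.

Let $w_j=z_j-g_j$, so that $w_0=\iota s\chi$. By Lemma A.3(b),
$$w_{j+1}=\Lambda\big(P(w_j)+P(g_j)\big)u+O(\Lambda^{2/3}\|w_j\|).$$
The operator $Z$ is bounded in probability and $j_2$ is bounded. Induction with (A.3) gives $\|w_j-a_{j\ell}^2Zu\|=o(a_{j\ell}^2)$ for $j\ge1$. This also keeps $\|w_j\|\le\rho$. Apply $\mathcal C$ to finish. ∎

### A.5 A Self-Avoiding Reference Process

A *cavity family* is a collection $y_i(S)\in V$, for $S\subset[n]$ and $i\notin S$, that depends only on the labels, noise and edges outside $S$. It has *size* $a$ and *sensitivity* $\varepsilon$ if, for all $S$ and distinct $i,j\notin S$,
$$\|y_i(S)\|_4\le a,\qquad\|y_i(S)-y_i(S\cup j)\|_2\le\varepsilon.$$
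Put $m(S)=n^{-1}\sum_{k\notin S}b(y_k(S))$. The *successor* of the family is
$$y_i'(S)=\sum_{k\notin S\cup i}A_{ik}f(y_k(S\cup i))-d\theta\,m(S\cup i).$$
Its *state* $\hat z$ has messages $y_i(\{j\})$ and non-edge term $m(\emptyset)$. Its *law* $\hat Q$ is the empirical law of $(y_i(\emptyset))$.

**Lemma A.5.** Suppose that $an^{-1/2}\le\varepsilon\le an^{-1/4}$. The successor has size $Ca$ and sensitivity $C\varepsilon$. Moreover:

(a) On the event that all degrees are at most $\log n$, the expectation of $\|\hat z'-F(\hat z)\|^2$ is at most $C\varepsilon^2\log n$. The same bound holds for the mean squared difference between $y_i'(\emptyset)$ and the vertex fields computed from $\hat z$.

(b) With probability at least $1-n^{-\gamma}$, we have $\mathcal W(\hat Q',T\hat Q)\le an^{-\gamma}$.

(c) Let $\varphi$ be $1$-Lipschitz in its last argument and vanish when that argument is $0$. With probability at least $1-n^{-\gamma}$,
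$$\frac1n\sum_{i\to j}\varphi(\sigma_j,y_i(\{j\}))=d\,\mathbb E\big[(1+\theta e_\sigma\cdot e_{\sigma'})\varphi(\sigma',Y)\big]+O(an^{-\gamma}).$$
Here $(\sigma,Y)\sim\hat Q$, and $\sigma'$ is independent and uniform. In particular, $\mathcal C(\hat z)=\mathcal C(\hat Q)+O(an^{-\gamma})$.

The same statements hold with $(f,b,F,T)$ replaced by $(\theta\,\mathrm{id},\mathrm{id},M,T_0)$.

*Proof.* Given the labels, the edges at $i$ are independent of all values $y_k(S)$ with $i\in S$, and each has probability at most $qd/n$. This gives the size bound. Deleting $j$ changes the retained terms of $y_i'(S)$ by $C\varepsilon$ in $L^2$, and removes a term of $L^2$ norm at most $Ca/\sqrt n$. This gives the sensitivity bound.

For (a), the error in the message $i\to j$ is
$$\sum_{k\ne i,j}A_{ik}\big[f(y_k(\{i,j\}))-f(y_k(\{i\}))\big]-d\theta\big[m(\{i,j\})-m(\{i\})\big]-d\theta\big[m(\{i\})-m(\emptyset)\big].$$
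Square, multiply by $A_{ij}$ and sum over $j$. By the same independence, the first two terms contribute $C\varepsilon^2$. The last contributes $C\varepsilon^2\log n$. The error in a vertex field is the last term alone, and it also bounds the error in the update of $m$.

For (b), we may assume that each class has $n/q+O(n^{2/3})$ vertices. Fix $i\ne i'$. Given all labels and the data outside $\{i,i'\}$, the variables $y_i'(\{i'\})$ and $y_{i'}'(\{i\})$ are independent. They differ from $y_i'(\emptyset)$ and $y_{i'}'(\emptyset)$ by $C\varepsilon$ in $L^2$.

To pass from their conditional laws to $T\hat Q$, replace Bernoulli edges by Poisson counts, equalize the class weights, and replace $y_k(\{i,i'\})$ by $y_k(\emptyset)$. The expected $L^1$ cost is at most $C(a/n+an^{-1/3}+\varepsilon)$. Expanding the square therefore gives
$$\mathbb E\Big|\int\phi\,d(\hat Q'-T\hat Q)\Big|^2\le Cn^{-1/4}$$
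for every $\phi$ that is bounded by $1$ and $(1/a)$-Lipschitz.

Apply this to a Lipschitz partition of unity of mesh $an^{-\gamma'}$ on the ball of radius $an^{\gamma'}$, with $\gamma'$ small in terms of $q$. The fourth moments control the contribution from outside the ball. This proves (b).

For (c), apply the same two-vertex second-moment computation to $\sum_iA_{ij}\varphi(\sigma_j,y_i(\{j\}))$. ∎

Let $W^0_i(S)=h_i$, and let $W^{t+1}$ be the linear successor of $W^t$. Then
$$W_i^t(S)=\theta^t\sum_{i=i_0,\dots,i_t}\ \prod_{r<t}\Big(A_{i_ri_{r+1}}-\frac dn\Big)h_{i_t},$$
where the sum is over self-avoiding walks in the complete graph that avoid $S$.

**Lemma A.6.** For every fixed even $p$ and all $t\le t^*$,
$$\mathbb E|W_i^t(S)|^p\le\mathrm{plog}\cdot a_t^p,\qquad\mathbb E|W_i^t(S)-W_i^t(S\cup j)|^p\le\mathrm{plog}\cdot a_t^p/n.$$

*Proof.* Expand the moment over $p$-tuples of walks from $i$. Let $r$ be the number of edges of their union, minus its number of vertices, plus one. Cut the union at $i$, at the endpoints of the walks, and at the vertices of degree at least three. This produces $O(r+p)$ chains. On each chain, all edges are used by the same number of walks.

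Given the labels, an edge used once has expectation $(d\theta/n)\,e_\sigma\cdot e_{\sigma'}$. An edge used more than once has expectation at most $(1+C/n)(d/n)(1+\theta e_\sigma\cdot e_{\sigma'})$ in absolute value. Average over the interior labels of a chain of length $l$. The result is at most $C(d|\theta|/n)^l$ in the first case and $C(d/n)^l$ in the second. An endpoint contributes at most $Cs$ if one walk ends there, and at most $C_ps^{h/2}$ if $h\ge2$ walks do.

Now include the factor $\theta^{pt}$ and sum over the choices of vertices. The powers of $n$ combine to $n^{-r}$. An edge used once has weight $\lambda^2$, and an edge used $h\ge2$ times has weight $d|\theta|^h\le\lambda^h$. So one isomorphism type contributes at most
$$C_p^{r+1}a_t^p\,n^{-r}\lambda^{E_1}s^{k_1/2}.$$
Here $E_1$ counts the edges used once, and $k_1$ counts the unshared endpoints.

Let $k_2$ count the walks that share their endpoint and contain an edge used once. Then $E_1\le t(k_1+k_2)$. Since $\lambda^t\le s^{-1/2}\le\sqrt n$, we get $\lambda^{E_1}s^{k_1/2}\le n^{k_2/2}$.

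In each group of walks with a common endpoint, keep one walk intact. From every other walk in the group, delete one edge used only by that walk, if there is one. This deletes at least $k_2/2$ edges when the intact walk is chosen to have no such edge whenever possible. The union stays connected, so $r\ge k_2/2$. As $k_2\le p$, the contribution is at most $C_p^{r+1}a_t^pn^{-(r-p/2)_+}$.

A type is specified by its graph of chains, the chain lengths, and the sequence of chains in each walk. Hence there are at most $(t+2)^{C_p(r+1)}$ types. Summing over $r$ proves the first bound. In the second bound all walks must visit $j$, which saves a factor $(t+1)/n$. ∎

Let $\hat z^t$ and $\hat Q_t$ be the state and law of $W^t$. On the broadcast tree, put $\Sigma_t=\theta^t\sum e_{\sigma_k}$ and $\Xi_t=\sqrt s\,\theta^t\sum\xi_k$, with both sums over generation $t$. Lemma A.1 for $T_0$ gives $\mathcal C(\Sigma_t)=\mu^tI$ and $\|\Sigma_t\|_p\le C_p\mu^t$. We may write $\Xi_{t_1}=\sqrt v\,\xi$, with $v$ and $\xi$ as in Lemma 3.2.

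**Lemma A.7.** There is $H=e^{O(\ell)}$ such that whp:

(a) $\|z_{j_1}-\hat z^{t_1}\|\le Ha_{t_1}^2$;

(b) $\mathcal W(\hat Q_{t_1},\ \Xi_{t_1}+\bar X\Sigma_{t_1})\le n^{-\gamma}$ for some operator $\bar X$ with $\mu^{t_1}|\bar X|\le Ha_{t_1}^2$.

*Proof.* For (a), Lemma A.6 with large $p$ shows that whp all $W_i^t(S)$ with $|S|\le1$ are at most $e^\ell a_t$. Lemma A.5(a) gives $\|\hat z^{t+1}-M\hat z^t\|\le e^\ell a_t/\sqrt n\le e^\ell a_t^2$. With (A.4) and Lemma A.3(a), this yields
$$\|\Phi(\hat z^{j\ell})-\hat z^{(j+1)\ell}\|\le e^{O(\ell)}a_{j\ell}^2.$$
Initially $\|z_0-\hat z^0\|\le e^\ell s$. By Lemma A.3(b), each block multiplies the existing error by at most $C\Lambda$. The number of blocks is bounded, so (a) follows.

For (b), set $\bar X_t=\mu^{-t}\mathcal C(\hat Q_t)$ and $\delta_t=\mathcal W(\hat Q_t,\Xi_t+\bar X_t\Sigma_t)$. The two laws have the same correlation. By Lemma A.1, $T_0$ multiplies their distance by at most $\lambda$. Lemma A.5(b) then gives, for $t<t^*$,
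$$\mu^{t+1}|\bar X_{t+1}-\bar X_t|\le a_tn^{-\gamma},\qquad\delta_{t+1}\le\lambda\delta_t+Ca_tn^{-\gamma}.$$
Independent sampling gives $\delta_0\le a_0n^{-\gamma}$, so $\delta_{t_1}\le n^{-\gamma}$ after decreasing $\gamma$. Finally, $|\mathcal C(\hat Q_{t^*})|\le\mathrm{plog}$ whp by Lemma A.6. Summing the first inequality backwards from $t^*$ gives $\mu^{t_1}|\bar X_{t_1}|\le\mathrm{plog}\cdot a_{t_1}^2$. ∎

### A.6 Proof of Lemma 3.3

The error in Lemma A.7(a) is larger than the signal. We reduce it by repeatedly moving its unstable component into the reference process. Since $H=e^{O(\ell)}$, we may assume that $\rho\le(H\Lambda)^{-2}$.

1. **Nonlinear continuation.** Take operators $X_{j_1},\dots,X_{j_2-1}$ from a grid of mesh $a_{t_1}^3$ in the unit ball. Continue the family $W^{t_1}$ by nonlinear successors. At time $j\ell$, first add $X_je_{\sigma_i}$ to every $y_i(S)$. Let $\hat z_j$ and $\hat z_j^+$ be the states just before and after this addition. Using $b$ in place of the identity at time $t_1$ changes $m$ by at most $e^{O(\ell)}a_{t_1}^2$, which we absorb into $H$.

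   Since $f$ and $b$ are bounded, these families have size $C$. Up to time $t^*+k$ their sensitivity is at most $\mathrm{plog}\cdot C^{t-t_1}n^{-1/2}\le n^{-1/3}$. For small $\kappa$ there are at most $n^{\gamma/2}$ choices of the $X_j$. So Lemma A.5 holds whp for all choices and times simultaneously, with one-step errors at most $n^{-1/4}$ in part (a). We may therefore choose the $X_j$ after seeing the instance.

   Let $Y_t$ be the density evolution of $\Xi_{t_1}+\bar X\Sigma_{t_1}$, with the same additions. By Lemma A.7(b) and the Lipschitz bound for $T$,
$$\mathcal W(\hat Q_t,Y_t)\le n^{-\gamma}\qquad(t_1\le t\le t^*+k).\tag{A.7}$$

2. **Moments of the reference.** Suppose that the additions made so far satisfy $|X_j|\le CHa_{j\ell}^2$. Couple $Y_t$ with $Y_t^\circ$. Their initial difference is $\bar X\Sigma_{t_1}-ve_\sigma$, which has $L^p$ norm at most $C_pHa_{t_1}^2$. The second bound of (A.2) gives, by induction,
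$$\Gamma_t\le CJHa_t^2\le a_t,\qquad N_t\le Ca_t\qquad(t\le t_2).\tag{A.8}$$
The third bound of (A.1) then gives $\|Y_t\|_p\le C_pa_t\le C_p\rho^2$ for every $p$.

   All reference messages are at most $\mathrm{plog}$, and the non-edge term is below $\rho$ by (A.7). Apply Lemma A.5(c) with $\varphi=(|y|-\rho)_+$. For large $p$ we obtain
$$\|\hat z_j^+-\operatorname{clip}\hat z_j^+\|^2\le\mathrm{plog}\cdot(\rho^p+n^{-\gamma})\le a_{t_1}^4.\tag{A.9}$$

3. **Choice of the additions.** Let $\varepsilon_j=\|z_j-\hat z_j\|$, and let $X_j$ be the grid point closest to $P(z_j-\hat z_j)$. Then $|X_j|$ and $\|z_j-\hat z_j^+\|$ are at most $C(\varepsilon_j+a_{t_1}^3)$. By (A.3), $|P(z_j-\hat z_j^+)|\le Ca_{t_1}^3$.

   Apply Lemma A.3(b) to $z_j$ and to $\hat z_j^+$, both times with $z^\circ=\operatorname{clip}\hat z_j^+$. Using (A.9) and the one-step errors from step 1, we get
$$\varepsilon_{j+1}\le C\Lambda^{2/3}(\varepsilon_j+a_{t_1}^2).$$
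Starting from Lemma A.7(a), induction gives
$$\varepsilon_j\le H\Lambda^{-(j-j_1)/4}a_{j\ell}^2\qquad(j_1\le j\le j_2).\tag{A.10}$$
At each stage this also verifies the hypotheses of step 2 and of Lemma A.3(b).

4. **Proof of (a).** Only $O(C_1\ell)$ rounds remain after $t_2$, and this bound does not depend on $J$. By (A.4), these rounds multiply errors by at most $\exp(CC_1\ell)$. Choose $J$ so that $H\Lambda^{-J/8}\exp(CC_1\ell)\to0$. By (A.10), the BP fields and the reference fields then differ by $o(1)$ in mean square for $|t-t^*|\le k$. Together with (A.7), this proves (a).

5. **Identifying the reference.** Let $j\ge j_1+J/2$. Then $\varepsilon_j$ and the additions at these times are $o(a_{j\ell}^2)$. Lemmas A.4 and A.5(c), with (A.7), give $\mathcal C(Y_{j\ell})=a_{j\ell}^2(Z+o(1))$. By Lemma 3.2, the difference $D_t=\mathcal C(Y_t)-\mathcal C(Y_t^\circ)$ satisfies
$$D_t=a_t^2(Z-I+o(1))$$
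at these block times. The same holds between them, because (A.1) and (A.8) change $D_t/a_t^2$ by at most $CJHa_t$ per round.

   Apply the first bound of (A.2) over the last $J\ell/2$ rounds before $t_2$. Since $\lambda<\mu$,
$$\Gamma_{0,t_2}\le C\big(JH\lambda^{-J\ell/2}+|Z-I|+o(1)\big)a_{t_2}^2=C\big(|Z-I|+o(1)\big)a_{t_2}^2.$$

6. **Proof of (b).** There are no additions from time $t_2$ on. As long as $N_t\le Ca_t$, the second bound of (A.2) gives $\Gamma_t\le C(|Z-I|+o(1))a_t^2$. This in turn preserves $N_t\le Ca_t$ while $(1+|Z|)a_t\le a_*$, provided $a_*$ is small. This is the first claim of (b).

   Finally, (A.1) gives $|D_{t+1}-\mu D_t|\le C(1+|Z|)a_t^3$. Sum this from $t_2$ and add $\mathcal C(Y_t^\circ)=a_t^2I+O(a_t^3)$ to obtain the second claim. ∎
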